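# Short Proofs of Voisei's Sum and Chain Rules for Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

This note gives short proofs of Voisei's maximality theorems for $L^*ML$ and $A+B$ in arbitrary real Banach spaces. For linear maximal monotone operators such that $D(M)-R(L)$, respectively $D(A)-D(B)$, is closed, the proof uses only the Hahn–Banach theorem and Banach's open mapping theorem. For maximal monotone operators with closed convex domains such that the same set generates, as a cone, a closed subspace, a limit along a segment replaces the theory of representable operators.

Keywords: Maximal monotone operator, linear relation, sum and chain rules

Mathematics Subject Classification: 47H05, 47A06

## 1. Introduction

The calculus of maximal monotone operators rests on a result of Rockafellar from 1970.

**Theorem ([10, Theorem 1]).** *In a reflexive Banach space, two maximal monotone operators $A,B$ have a maximal monotone sum whenever $D(A)$ meets the interior of $D(B)$.*

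Whether reflexivity can be dropped was asked for more than fifty years. The recent preprints of Yang [17] and Boţ [4] give counterexamples, so in a general Banach space further hypotheses are required.

Heisler treated everywhere defined operators (see [16, Section 4]), and Phelps & Simons [7] treated single-valued linear operators, one of them everywhere defined. Voisei [13, 14, 15] extended both results. The principal conclusion of [15], Theorem 4.8 there, settles the linear case: for linear maximal monotone $M,A,B$ and bounded linear $L$, the operators $L^*ML$ and $A+B$ are maximal monotone if, respectively,

$$D(M)-R(L)\ \text{ is closed},\qquad D(A)-D(B)\ \text{ is closed}. \tag{1}$$

Theorems 4.6 and 4.4 of [15] reach the same conclusions for possibly nonlinear maximal monotone operators with closed convex domains, under the respective constraints

$$0\in{}^{\mathrm{ic}}(D(M)-R(L)),\qquad 0\in{}^{\mathrm{ic}}(D(A)-D(B)). \tag{2}$$

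Our purpose is to prove these three theorems, with unchanged hypotheses, by simpler means.

In [15, 16] the linear case is obtained by computing the Fitzpatrick function of $L^*ML$ from a conjugation formula for convex processes. The shortest earlier proof known to us is Voisei's proof of the sum rule in [14]. It applies the duality theorem [18, Theorem 2.7.1 (vii)] to a convex function that equals $+\infty$ off the graphs. Both arguments leave the essential step to a theorem of Attouch–Brezis type [1], which rests on an open mapping theorem for convex multifunctions.

We keep the convex function of [14], in the form suited to the chain rule, but take *the graph itself as the underlying Banach space*. There the function is finite and continuous, and (1) merely says that a bounded linear map has closed range. The duality theorem is then unnecessary, and so are perturbation functions, conjugates and the Fitzpatrick function. It suffices to extend the zero functional from the kernel of that map.

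For closed convex domains, the proofs in [15, 16] show that the operator is representable, show that its Fitzpatrick function majorizes the dual product, and invoke a criterion by which these two properties imply maximality. Related treatments are due to Borwein [3] and Simons [11]. We retain Voisei's normal cone argument and the formula defining Fitzpatrick's function [5]. Minty's device [6] of passing to the limit along a segment then gives maximality directly. The representability theorem and the criteria of [15, Theorem 4.1 and Proposition 3.2] are neither used nor reproved.

Section 2 lists the classical facts we need and reduces sums to compositions. Section 3 proves the linear theorem. Section 4, which is independent of Section 3, treats closed convex domains.

## 2. Preliminaries

All spaces are real, and all topological terms refer to norm topologies. An operator $A:X\rightrightarrows X^*$ is regarded as a subset of $X\times X^*$, with domain $D(A)$. It is *linear* if this subset is a linear subspace; it may be multi-valued and need not be densely defined. A pair $(x,x^*)$ is *monotonically related* to $A$ if

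$$\langle a-x,a^*-x^*\rangle\ge0\quad\text{for all }(a,a^*)\in A.$$

The operator is *monotone* if each of its points is monotonically related to it, and *maximal monotone* if, in addition, it contains every such pair. In particular, a maximal monotone operator is nonempty and closed.

For a bounded linear map $L:X\to Y$ we write $R(L)$ for the range and $L^*$ for the adjoint. If $M:Y\rightrightarrows Y^*$ is monotone, then so is

$$L^*ML=\{(u,L^*v^*);\ (Lu,v^*)\in M\}.$$

For a convex set $C$, the condition $0\in{}^{\mathrm{ic}}C$ means that $\bigcup_{t>0}tC$ is a closed linear subspace. This is equivalent to the definition in [15], which asks that $C$ have closed affine hull and contain $0$ in its relative algebraic interior. It implies $0\in C$. The indicator $i_C$ is $0$ on $C$ and $+\infty$ elsewhere, and $D(g)=\{g<\infty\}$ for a function $g$.

The linear theorem needs the following two textbook facts.

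**(HB)** *Let $f$ be a real-valued convex function on a vector space, with $f\ge0$ on a subspace $N$. Then some linear functional $\ell\le f$ vanishes on $N$.*

This is the Hahn–Banach theorem [8, Theorem III.5] for the zero functional on $N$.

**(OM)** *Let $S:E\to Y$ be a bounded linear map between Banach spaces, with closed range. Every $\ell\in E^*$ that vanishes on $\ker S$ has the form $y^*\circ S$ with $y^*\in Y^*$.*

Indeed, $Se\mapsto\ell(e)$ is well defined on $R(S)$, is continuous by the open mapping theorem, and extends to $Y$ by the Hahn–Banach theorem.

In Section 4 we also use the theorem of Bishop & Phelps [2] that a closed convex set is the intersection of its supporting half-spaces. It enters [15] as the maximality of the normal cone.

**(BP)** *If $K$ is a nonempty closed convex subset of a Banach space $X$ and $x\notin K$, there are $k\in K$ and $n^*\in X^*$ such that $\langle u-k,n^*\rangle\le0<\langle x-k,n^*\rangle$ for all $u\in K$.*

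Sums are reduced to compositions by the usual product construction, as in [15].

**Lemma 2.1.** *Let $A,B$ be maximal monotone in a Banach space $X$. Put $Y=X\times X$, $Lx=(x,x)$ and $M(x_1,x_2)=Ax_1\times Bx_2$. Then $M$ is maximal monotone and $L^*ML=A+B$. In each of (1) and (2), the condition on $A,B$ implies the condition on $M,L$, the domains being assumed convex in the case of (2).*

*Proof.* Clearly $M$ is monotone and $L^*ML=A+B$. If $((x_1,x_2),(x_1^*,x_2^*))$ is monotonically related to $M$, then

$$\inf_{(a,a^*)\in A}\langle a-x_1,a^*-x_1^*\rangle+\inf_{(b,b^*)\in B}\langle b-x_2,b^*-x_2^*\rangle\ge0.$$

The first infimum is $0$ if $(x_1,x_1^*)\in A$ and lies in $[-\infty,0)$ otherwise, and likewise for the second. Hence $(x_1,x_1^*)\in A$ and $(x_2,x_2^*)\in B$, so $M$ is maximal. Finally, $D(M)-R(L)$ is the preimage of $D(A)-D(B)$ under the bounded linear map $(x_1,x_2)\mapsto x_1-x_2$. The same is then true of the cones these sets generate. $\square$

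## 3. Sum and chain rules for linear operators

**Theorem 3.1 ([15, Theorem 4.8]).** *Let $X,Y$ be Banach spaces.*

(a) *Suppose that $L:X\to Y$ is bounded and linear, $M:Y\rightrightarrows Y^*$ is linear and maximal monotone, and $D(M)-R(L)$ is closed. Then $L^*ML$ is maximal monotone.*

(b) *Suppose that $A,B:X\rightrightarrows X^*$ are linear and maximal monotone, and $D(A)-D(B)$ is closed. Then $A+B$ is maximal monotone.*

*Proof.* (a) Let $(x,x^*)$ be monotonically related to $L^*ML$. Since $M$ is a closed subspace of $Y\times Y^*$, the product $E=X\times M$ is a Banach space. For $(u,v,v^*)\in E$ set

$$S(u,v,v^*)=v-Lu,\qquad f(u,v,v^*)=\langle v-Lx,v^*\rangle-\langle u-x,x^*\rangle.$$

The map $S:E\to Y$ is bounded and linear, with closed range $D(M)-R(L)$. The function $f$ is convex, being the sum of an affine function and the quadratic form $\langle v,v^*\rangle$, which is nonnegative on $M$ because $(0,0)\in M$. On $\ker S$ we have $(u,L^*v^*)\in L^*ML$, and therefore

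$$f(u,v,v^*)=\langle u-x,L^*v^*-x^*\rangle\ge0.$$

By (HB), some linear functional $\ell\le f$ vanishes on $\ker S$. It is continuous, since $f$ is bounded on the unit ball of $E$. By (OM), $\ell=y^*\circ S$ for some $y^*\in Y^*$. The inequality $\ell\le f$ now reads

$$\langle u-x,\,x^*-L^*y^*\rangle\le\langle v-Lx,\,v^*-y^*\rangle\quad\text{for all }u\in X,\ (v,v^*)\in M. \tag{3}$$

The right side does not depend on $u$, which forces $x^*=L^*y^*$. Then (3) says that $(Lx,y^*)$ is monotonically related to $M$. Thus $(Lx,y^*)\in M$, and $(x,x^*)\in L^*ML$.

(b) Apply (a) to the operators of Lemma 2.1, where $M$ is now linear. $\square$

**Remark 3.2.** No proof can get by with less than (OM), because (OM) is the degenerate case $M=\{0\}\times Y^*$ of the theorem. In that case $D(M)-R(L)=R(L)$, and $L^*ML=\ker L\times R(L^*)$ lies in the monotone set $\ker L\times(\ker L)^\perp$. Its maximality gives $R(L^*)=(\ker L)^\perp$.

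## 4. Sum and chain rules for closed convex domains

Without linearity we need a substitute for (HB) and (OM) that admits infinite values. The next proposition is a form of the Attouch–Brezis theorem [1], and its proof is the argument of Robinson [9] and Ursescu [12]. We claim no novelty for it and include the proof for completeness.

**Proposition 4.1.** *Let $L:X\to Y$ and $P:Z\to Y$ be bounded linear maps between Banach spaces. Let $g:Z\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with $0\in{}^{\mathrm{ic}}(P(D(g))-R(L))$. Suppose that $(x,x^*)\in X\times X^*$ satisfies*

$$g(z)\ge\langle u-x,x^*\rangle\quad\text{whenever }Pz=Lu. \tag{4}$$

*Then there is $y^*\in Y^*$ such that $L^*y^*=x^*$ and $g(z)\ge\langle Pz-Lx,y^*\rangle$ for all $z\in Z$.*

*Proof.* On $E=X\times Z$ put $S(u,z)=Pz-Lu$ and $f(u,z)=g(z)-\langle u-x,x^*\rangle$. By hypothesis, $f\ge0$ on $\ker S$ and $F=\bigcup_{t>0}tS(D(f))$ is a Banach space. Choose $e_0\in D(f)\cap\ker S$, let $c=f(e_0)+1>0$, and consider the bounded closed convex set

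$$C=\{e\in E;\ \|e-e_0\|\le1,\ f(e)\le c\}.$$

If $e\in D(f)$, then $e_0+t(e-e_0)\in C$ for small $t>0$. Hence $S(C)$ is absorbing in $F$, and by Baire's theorem its closure contains a ball $U$ of $F$ centered at $0$. So $U\subset S(C)+\frac12U$. By iteration, each $y\in U$ can be written as $\sum_{j\ge1}2^{1-j}Se_j$ with $e_j\in C$. Since $\sum_{j\ge1}2^{-j}e_j$ converges to a point of $C$, we obtain $\frac12U\subset S(C)$.

The convex set $G=\{(Se,r);\ e\in D(f),\ r>f(e)\}\subset F\times\mathbb R$ thus has $(0,c+1)$ as an interior point, and it does not contain $(0,0)$. By separation, some nonzero continuous functional $(y,r)\mapsto\alpha r-\lambda(y)$ is nonnegative on $G$. It is positive at the interior point, so $\alpha>0$. Extending $\lambda/\alpha$ to $y^*\in Y^*$, we get $y^*\circ S\le f$, that is,

$$\langle u-x,x^*-L^*y^*\rangle\le g(z)-\langle Pz-Lx,y^*\rangle\quad\text{for all }u\in X,\ z\in Z.$$

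Fixing $z\in D(g)$ and varying $u$ gives $x^*=L^*y^*$, and the remaining assertion follows. $\square$

**Theorem 4.2 ([15, Theorems 4.6 and 4.4]).** *Let $X,Y$ be Banach spaces.*

(a) *Suppose that $L:X\to Y$ is bounded and linear, $M:Y\rightrightarrows Y^*$ is maximal monotone with closed convex domain, and $0\in{}^{\mathrm{ic}}(D(M)-R(L))$. Then $L^*ML$ is maximal monotone.*

(b) *Suppose that $A,B:X\rightrightarrows X^*$ are maximal monotone with closed convex domains, and $0\in{}^{\mathrm{ic}}(D(A)-D(B))$. Then $A+B$ is maximal monotone.*

*Proof.* (a) The set $K=L^{-1}(D(M))$ is nonempty, closed and convex. Let $(x,x^*)$ be monotonically related to $L^*ML$, so that

$$\langle u-x,L^*w^*-x^*\rangle\ge0\quad\text{for all }u\in K,\ w^*\in M(Lu). \tag{5}$$

We first show that $x\in K$, following the normal cone argument of [15]. Suppose not, and take $k,n^*$ from (BP). Apply Proposition 4.1 to the pair $(k,n^*)$, with $Z=Y$, $P$ the identity and $g=i_{D(M)}$. It gives $m^*\in Y^*$ with $L^*m^*=n^*$ and $\langle v-Lk,m^*\rangle\le0$ for all $v\in D(M)$. Fix $w^*\in M(Lk)$. For each $t>0$ the pair $(Lk,w^*+tm^*)$ is monotonically related to $M$, hence belongs to $M$. By (5),

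$$\langle k-x,L^*w^*-x^*\rangle\ge t\langle x-k,n^*\rangle\quad\text{for all }t>0.$$

This contradicts $\langle x-k,n^*\rangle>0$. Therefore $x\in K$.

Now let $Z=Y\times Y^*$, $P(v,v^*)=v$, and

$$g(v,v^*)=i_{D(M)}(v)+\sup_{(w,w^*)\in M}\big(\langle v-w,w^*\rangle+\langle w-Lx,v^*\rangle\big).$$

The supremum is Fitzpatrick's function of $M$ minus $\langle Lx,v^*\rangle$. It is a supremum of continuous affine functions, so $g$ is convex and lower semicontinuous. If $(v,v^*)\in M$, monotonicity gives $\langle v-w,w^*\rangle\le\langle v-w,v^*\rangle$ for all $(w,w^*)\in M$. Hence

$$g(v,v^*)\le\langle v-Lx,v^*\rangle\quad\text{for all }(v,v^*)\in M. \tag{6}$$

In particular $P(D(g))=D(M)$.

To verify (4), let $u\in X$ and $v^*\in Y^*$. We may assume $u\in K$, since otherwise $g(Lu,v^*)=+\infty$. For $0<t<1$ the point $u_t=x+t(u-x)$ lies in $K$, so we can choose $w_t^*\in M(Lu_t)$. Inequality (5) at $u_t$ gives $\langle u-x,L^*w_t^*\rangle\ge\langle u-x,x^*\rangle$. Testing the supremum at $(Lu_t,w_t^*)$, we find

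$$\begin{aligned}g(Lu,v^*)&\ge(1-t)\langle u-x,L^*w_t^*\rangle+t\langle u-x,L^*v^*\rangle\\&\ge(1-t)\langle u-x,x^*\rangle+t\langle u-x,L^*v^*\rangle.\end{aligned}$$

The last line does not involve $w_t^*$, and letting $t\downarrow0$ yields (4).

Proposition 4.1 and (6) now provide $y^*\in Y^*$ with $L^*y^*=x^*$ and $\langle v-Lx,v^*-y^*\rangle\ge0$ for all $(v,v^*)\in M$. By maximality $(Lx,y^*)\in M$, so $(x,x^*)\in L^*ML$.

(b) Apply (a) to the operators of Lemma 2.1, where $D(M)=D(A)\times D(B)$ is now closed and convex. $\square$

**Remark 4.3.** An absorbing convex set generates the whole space as a cone. Theorem 4.2 therefore also contains Corollaries 4.5 and 4.7 of [15].
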